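# Stable Forecasting of Analytic Dynamical Systems by Neural Operators of Optimal Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calvello, Carlson, Kovachki, Manta and Stuart showed that, near a state satisfying an observability-rank condition, the future of a partially observed dynamical system depends continuously on its past, and that a transformer neural operator approximates this dependence on exact data. Their theorem controls neither the size of the operator nor its response to noise. We determine both for real-analytic systems, globally and with no observability hypothesis. Suppose that the initial conditions lie in a compact subanalytic set of dimension $d$. Then a transformer with $O(\log^{d+1}(1/\varepsilon))$ parameters, stored in $O(\log^{d+2}(1/\varepsilon))$ bits, turns an input with error $\delta$ into a forecast with error at most $\varepsilon+C\delta$, where $C$ is independent of $\varepsilon$. No architecture can do with fewer bits in general. We also find a sharp threshold $\beta_*$ for trajectories holomorphic in a given ellipse: noise gain $\varepsilon^{-\beta}$ costs $O(\log^2(1/\varepsilon))$ bits if $\beta>\beta_*$, and order $\log^{d+2}(1/\varepsilon)$ bits if $\beta<\beta_*$. We extend the upper bound to smoothing, and deduce a nearly parametric rate for learning from noisy, discretely sampled data.

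## 1. Introduction

A learned forecaster is applied to measurements and to its own earlier outputs, so its inputs are never exact. This paper asks how large a forecaster must be in order to be both accurate and stable. We consider the system

$$\dot x=\phi(x),\qquad p=h(x),\qquad x(t)\in\mathbb R^n,\quad p(t)\in\mathbb R^{d_p}. \tag{1.1}$$

The setting of Calvello et al. [5] is the case $x=(p,q)$, $h(p,q)=p$. The forecasting map $\Psi_F^\dagger$, when it exists, sends $p|_{[0,T]}$ to $p|_{[T,T+\tau]}$. We seek a neural operator $\Psi$ such that

$$\|\Psi(u)-\Psi_F^\dagger(p)\|\le\varepsilon+\Gamma\|u-p\| \tag{1.2}$$

for all observed trajectories $p$ and all perturbed inputs $u$. We call $\varepsilon$ the *accuracy* and $\Gamma$ the *noise gain*, and we write $\ell=\log(1/\varepsilon)$ throughout.

### 1.1. Context and Literature Review

The main result of [5] has two parts. First, under a rank condition of Hermann–Krener type [12], $\Psi_F^\dagger$ exists for initial conditions in a neighbourhood of one state and is continuous in the $C^k$ norm. Second, a transformer neural operator of unspecified size satisfies (1.2) there for $u=p$. Global results, noise and general observation functions are left open in [5].

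Other existence results require genericity, as in Takens' theorem [22], or analyticity. For analytic systems, Sontag [21] showed that finitely many generic exact measurements carry all the available information. Cârstea [6] showed that uniqueness in a finite-dimensional analytic inverse problem implies Hölder stability. Janny et al. [13] construct output predictors that are Lipschitz under observability assumptions. These results do not bound the size of a network satisfying (1.2).

Networks of polylogarithmic size approximate analytic functions [18, 19], whereas general Lipschitz operators can be very expensive to approximate [16]; see [4] for a survey. The analytic theory does not apply here, since the forecasting map of a polynomial system need not have a differentiable extension (Remark 3.3). Noise-robust networks for inverse problems with a Lipschitz inverse are constructed in [17], but in our setting the state need not be recoverable at all.

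Finally, one may ignore the dynamics and extrapolate $p$ by polynomials. Demanet and Townsend [7] analyse this method, whose noise gain grows like a power of $1/\varepsilon$.

| | Hypothesis | Noise gain | Size in bits |
|---|---|---|---|
| Calvello et al. [5] | $C^k$, rank condition, local | no bound | no bound |
| Theorem 4.5 | same as [5] | $O(1)$ | $\varepsilon^{-O(1)}$ |
| Extrapolation [7], Theorem 4.6(i) | $p$ holomorphic in an ellipse | $\varepsilon^{-\beta_*-o(1)}$ | $O(\ell^2)$ |
| Theorems 4.3 and 4.6(ii) | analytic, no rank condition, global | $O(1)$ | $O(\ell^{d+2})$, optimal |

### 1.2. Contributions and Outline

**(C1)** For every analytic system we construct a transformer with accuracy $\varepsilon$, bounded noise gain, and $O(\ell^{d+1})$ parameters of $O(\ell)$ bits each (Theorem 4.3). The main step is to invert an arbitrary analytic map of $d$ variables stably, singularities included, with $O(\ell^d)$ arithmetic operations (Proposition 4.1). Under the hypotheses of [5] we obtain bounded gain with polynomial size (Theorem 4.5).

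**(C2)** We prove that the bit count in Theorem 4.3 is optimal, and we find the exponent of the noise gain at which the cost falls from order $\ell^{d+2}$ to $O(\ell^2)$ (Theorem 4.6).

**(C3)** We obtain the same size for smoothing whenever the smoothing map exists (Theorem 5.1). We also show that penalized least squares, given $J$ trajectories with $N$ noisy past samples each, attains squared forecast error $O(N^{-1}+J^{-1}\log^{d+2}J)$ (Theorem 6.2).

Section 2 collects the consequences of analyticity that replace observability. Sections 3 and 4 treat existence and approximation of $\Psi_F^\dagger$. Sections 5 and 6 treat smoothing and learning, and Section 7 lists open questions. The appendices prove the two propositions of Section 4.

### 1.3. Key Pre-Existing Methodologies

Uniform doubling inequalities for analytic families are due to Fefferman and Narasimhan [10]. Proposition 2.1 is an inequality of this kind, and the existence theorem of Section 3 is a short consequence. We prove both for completeness and claim no novelty for them.

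Our inversion procedure uses the description of subanalytic functions by terms [8], uniformization [2], and decomposition into graphs of bounded slope, as in Kurdyka [15]. The closest geometric result we know is the polylogarithmic approximation of subanalytic sets by Binyamini and Novikov [3], which we do not use. We also borrow Goldschmidt's iteration [11] and Shepard's weights [20]. As in the universality proof of [5], attention serves only to take averages.

The lower bound adapts the entropy count for analytic functions [14]. The exponent $\beta_*$ is that of [7], where optimality concerns the class of all bounded holomorphic functions. For a single finite-dimensional system a smaller gain is possible, and we determine its cost. Section 6 uses Barron's complexity regularization [1].

### 1.4. Notation

Constants $C,c>0$, and those implied by $O(\cdot)$, may depend on the system, the set of initial conditions, $T$, $\tau$, $k$, the activation function and the input bound $B$. They never depend on the accuracy, which is assumed sufficiently small. "Analytic on a compact set" means real analytic near that set.

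We write $\mathsf T_j$ for the Chebyshev polynomials, $\mathsf T_\alpha(y)=\prod_i\mathsf T_{\alpha_i}(y_i)$, and $|\alpha|=\sum_i\alpha_i$. Let $E_\rho=\{(\zeta+\zeta^{-1})/2:1\le|\zeta|<\rho\}$. We use two classical estimates:

- *Bernstein:* a function holomorphic and bounded by $M$ on $E_\rho^e$ has Chebyshev coefficients $|c_\alpha|\le2^eM\rho^{-|\alpha|}$.
- *Markov:* $|\mathsf T_j^{(i)}|\le j^{2i}$ on $[-1,1]$ for $i\ge1$.

In particular, a function analytic on a cube is within $\varepsilon$ in $C^k$ of its Chebyshev truncation of degree $O(\ell)$.

### 1.5. Dynamical System Setup

**Assumption 1.1 (Analyticity).** The maps $\phi$ and $h$ are real analytic on an open set $\Omega\subset\mathbb R^n$. The set $I\subset\Omega$ of initial conditions is nonempty, compact and subanalytic, of dimension at most $d$, where $d\ge1$. Solutions starting in $I$ exist on $[0,T+\tau]$.

If $\Omega=\mathbb R^n$ and solutions exist for all positive times, as in [5], then every compact set of initial conditions is covered with $d=n$, by enclosing it in a cube.

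Let $\Phi$ be the flow and put $p_x(t)=h(\Phi(t,x))$. Both are analytic in $(t,x)$ on $[0,T+\tau]\times I$. From a perturbation of $p_x|_{[0,T]}$, with $x\in I$ unknown, we wish to solve two problems.

**(P1)** *Forecasting:* approximate $p_x|_{[T,T+\tau]}$.

**(P2)** *Smoothing:* approximate $\Phi(\cdot,x)|_{[0,T]}$.

## 2. Analyticity in Place of Observability

### 2.1. Subanalytic Setup

A *restricted analytic function* is a function analytic on a cube $[-1,1]^e$, extended by zero outside it. By *subanalytic* we mean globally subanalytic, that is, definable by a first-order formula from real polynomials and restricted analytic functions. Closures, images and suprema of subanalytic objects are thus subanalytic, as is the restriction of an analytic function to a compact subanalytic set. We use the following facts.

**(S1)** [9] A subanalytic set splits into finitely many $C^1$ cells on which given subanalytic functions are $C^1$. Subanalytic maps do not increase dimension, and have subanalytic right inverses on their images. For nonempty $X$, $\dim(\overline X\setminus X)<\dim X$. The finite members of a subanalytic family have bounded cardinality.

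**(S2)** [9] As $s\downarrow0$, a subanalytic function of $s$ is either eventually zero or asymptotic to $cs^\gamma$, with $c\ne0$ and $\gamma\in\mathbb Q$.

**(S3)** [8, Corollary 2.15] A subanalytic function is given, on each of finitely many subanalytic pieces, by a *term*. This is a finite expression in the coordinates, constants, sums, products, reciprocals, $\nu$th roots and restricted analytic functions. Here $0^{-1}=0$ and roots of negative numbers are $0$.

**(S4)** [2, Theorem 0.1] A compact subanalytic set of dimension at most $e$ is the analytic image of a compact analytic manifold of dimension at most $e$. It is therefore a finite union of images of $[-1,1]^e$ under maps analytic on that cube.

### 2.2. Doubling Inequality

**Proposition 2.1 (cf. [10]).** *Under Assumption 1.1, for every $k\ge0$ there is $C$ such that*

$$\|p_x-p_{x'}\|_{C^k([0,T+\tau])}\le C\|p_x-p_{x'}\|_{C([0,T])}\qquad(x,x'\in I).$$

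*Proof.* For $z=(x,x')$ put $w_z=p_x-p_{x'}$. Let $a(z)$ and $b(z)$ be the norms on the left and right. Both are subanalytic.

If the claim fails, (S1) gives a subanalytic curve $z(s)\in I^2$ with $b(z(s))<s\,a(z(s))$ for $0<s<1$. By (S2), the curve has a limit $z_0\in I^2$, and there are $\gamma,\gamma'>0$ with

$$|z(s)-z_0|\le s^\gamma,\qquad a(z(s))\ge s^{\gamma'}$$

for small $s$. Choose an integer $\nu>\gamma'/\gamma$. Taylor's formula in $z$ gives $w_{z(s)}=v_s+\rho_s$, where

$$v_s\in V:=\operatorname{span}\{\partial_z^\alpha w_{z_0}:|\alpha|<\nu\},\qquad\|\rho_s\|_{C^k}=O(s^{\nu\gamma})=o(a(z(s))).$$

The space $V$ is finite-dimensional and consists of analytic functions of $t$. So the supremum over $[0,T]$ is a norm on $V$, equivalent to the $C^k([0,T+\tau])$ norm. It follows that

$$a(z(s))\le C\,b(z(s))+C\|\rho_s\|_{C^k}=o(a(z(s))),$$

a contradiction. ∎

### 2.3. The Lorenz '63 Model

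Suppose that the first coordinate of the Lorenz system is observed. It vanishes identically along the invariant third coordinate axis. The rank condition therefore fails at every order on that axis, and in particular at the origin, which lies in the global attractor. If the third coordinate is observed instead, a reflection symmetry makes distinct states indistinguishable [5].

In neither case does the theorem of [5] cover the attractor. Assumption 1.1 covers it in both cases, with $d=3$. It also covers any observed components of Lorenz '96, and of Fourier–Galerkin truncations of the Kuramoto–Sivashinsky equation.

## 3. Existence of the Forecasting Map

For a probability measure $\mu$ on $[0,T]$ and an integer $m_0\ge1$, define the moments

$$\mathcal M_\mu u=\Big(\int u(t)\,(t/T)^j\,d\mu(t)\Big)_{0\le j<m_0}\in\mathbb R^m,\qquad m=m_0d_p.$$

We omit $\mu$ from the notation when it is normalized Lebesgue measure.

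**Lemma 3.1.** *If $\mathcal K\subset C([0,T];\mathbb R^{d_p})$ is compact and $0\notin\mathcal K$, then $\inf_{v\in\mathcal K}|\mathcal Mv|>0$ for some $m_0$.*

*Proof.* By the Weierstrass theorem, every $v\ne0$ has a nonzero moment. The open sets $\{\mathcal Mv\ne0\}$ increase with $m_0$ and cover $\mathcal K$, so one of them contains $\mathcal K$. ∎

**Theorem 3.2 (Global existence of $\Psi_F^\dagger$).** *Under Assumption 1.1 there is $m_0$ such that, for every $k\ge0$,*

$$\|p_x-p_{x'}\|_{C^k([0,T+\tau])}\le C|\mathcal Mp_x-\mathcal Mp_{x'}|\qquad(x,x'\in I). \tag{3.1}$$

*In particular, $\Psi_F^\dagger$ is well defined on $\{p_x|_{[0,T]}:x\in I\}$ and is Lipschitz from $L^1$ to $C^k$.*

*Proof.* Normalize the nonzero differences $p_x-p_{x'}$ in $C([0,T])$. By Proposition 2.1 they are bounded in $C^1$, so their closure is a compact subset of the unit sphere of $C([0,T])$. Lemma 3.1 gives $\|p_x-p_{x'}\|_{C([0,T])}\le C|\mathcal Mp_x-\mathcal Mp_{x'}|$. Now apply Proposition 2.1 again. ∎

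**Remark 3.3.** Smoothness cannot replace analyticity. Take $\dot p=\chi(q)$, $\dot q=1$, where $\chi\ge0$ is a bump function supported in $(T,T+\tau)$. The initial states $(0,0)$ and $(0,-\tau)$ have the same observed past and different futures.

Nor can "Lipschitz" be improved to "differentiable". Take $\dot p=qp$, $\dot q=0$ and $I=[-1,1]^2$. If an extension of $p|_{[0,T]}\mapsto p(T+\tau)$ to $C([0,T])$ were differentiable at $0$, its derivative would be a finite signed measure $\lambda$ with $\int_0^Te^{qt}d\lambda=e^{q(T+\tau)}$ for $|q|\le1$. This identity would extend analytically to all $q$, and it fails as $q\to\infty$.

## 4. Approximation of the Forecasting Map

We first state two general propositions. We then apply them to forecasting, and show that the resulting size is optimal.

### 4.1. Circuits and Transformers

A *circuit* on a set $\mathcal D$ in Euclidean space is a finite list of real functions on $\mathcal D$, called gates, some of which are designated as outputs. The list starts with the coordinates. Each later gate is either the absolute value of an earlier gate, or a product of two affine forms, each in at most two earlier gates. The *size* is the number of gates, and the *depth* is the length of the longest chain of dependence.

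Our circuits come in families indexed by an accuracy. We always require three quantities to be bounded uniformly over the family:

- the coefficients of the affine forms;
- the values of all gates on $\mathcal D$;
- the number of absolute-value gates.

Sums, products, maxima, minima and clipping to an interval each take $O(1)$ gates.

**Proposition 4.1 (Stable inversion).** *Let $G:[-1,1]^d\to\mathbb R^m$ be analytic, with image $X$, and let $\mathcal Z\subset\mathbb R^m$ be a compact cube. There are $N_0$ and $C$ such that, for every small $\varepsilon$, there are circuits $y_1,\dots,y_{N_0}:\mathcal Z\to[-1,1]^d$ of size $O(\ell^d)$ and depth $O(\ell)$ with*

$$\min_i|G(y_i(z))-z|\le C\big(\operatorname{dist}(z,X)+\varepsilon\big)\qquad(z\in\mathcal Z).$$

No injectivity or rank assumption is made on $G$. The proof is in Appendix A.

We use the cross-attention transformer of [5], without layer normalization and with any number of layers. It is defined in Appendix B. Its activation is any fixed non-affine $C^\infty$ function. We write $\Psi_\mu(u;\theta)$ when attention integrates against $\mu$; a discrete $\mu$ corresponds to sampled input. Parameters are dyadic rationals. We let $\operatorname{bits}(\theta)$ be the length of a prefix-free binary list of the dimensions and of the positions and values of the nonzero parameters.

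**Proposition 4.2 (Realization).** *Let $A(u,s)$ be a circuit on $\{|u|\le B\}\times[0,T]$. Let $F(z,t)$ be a circuit on $\mathcal Z\times[T,T+\tau]$, where $\mathcal Z$ is a cube containing the range of $A$. Suppose that both have size at most $S$ and depth at most $D$, where $D\le S\le e^{D}$, and that no absolute-value gate of $F$ depends on $t$. Then there is a transformer with $O(D)$ layers, $O(S)$ nonzero parameters of $O(D)$ bits each, and $\operatorname{bits}(\theta)=O(SD)$, such that*

$$\Big\|\Psi_\mu(u;\theta)-F\Big(\int A(u(s),s)\,d\mu(s),\,\cdot\,\Big)\Big\|_{C^k([T,T+\tau])}\le e^{-D}$$

*for all probability measures $\mu$ and all Borel functions $u$ with $|u|\le B$.*

### 4.2. Stable Approximation

**Theorem 4.3 (Stable approximation for forecasting).** *Let Assumption 1.1 hold, and fix $k\ge0$ and $B\ge1+\sup_{x\in I}\|p_x\|_{C([0,T+\tau])}$. There is $C$ such that, for every small $\varepsilon$, there is a transformer with $O(\ell)$ layers, $O(\ell^{d+1})$ nonzero parameters and $\operatorname{bits}(\theta)=O(\ell^{d+2})$ satisfying*

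$$\|\Psi_\mu(u;\theta)-p_x\|_{C^k([T,T+\tau])}\le\varepsilon+C|\mathcal M_\mu u-\mathcal Mp_x| \tag{4.1}$$

*for all $x\in I$, all probability measures $\mu$ on $[0,T]$, and all Borel functions $u$ with $|u|\le B$. In particular, for Lebesgue measure,*

$$\|\Psi(u;\theta)-\Psi_F^\dagger(p_x)\|_{C^k([T,T+\tau])}\le\varepsilon+C\|u-p_x\|_{L^1([0,T])}. \tag{4.2}$$

*Proof.* The network computes the moments of its input, proposes a bounded number of initial states, and averages their forecasts according to how well they fit the moments.

*Step 1: candidates.* By (S4), $I$ is a finite union of sets $\iota([-1,1]^d)$ with $\iota$ analytic. Apply Proposition 4.1 to each map $G_\iota(y)=\mathcal Mp_{\iota(y)}$, with $\mathcal Z=[-B,B]^m$. This gives candidates

$$x_i(z)=\iota_i(y_i(z))\in I,\qquad 1\le i\le N_1,$$

with $N_1$ independent of $\varepsilon$. Fix $x\in I$ and $z\in\mathcal Z$, and put

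$$\delta=|z-\mathcal Mp_x|,\qquad\Delta_i=|z-\mathcal Mp_{x_i}|.$$

Then $\min_i\Delta_i\le C(\delta+\varepsilon)$.

*Step 2: weights.* Let $\widetilde G_i$ be a Chebyshev truncation of $G_{\iota_i}$ with error at most $\varepsilon$. Set

$$\rho_i=\varepsilon^2+|\widetilde G_i(y_i(z))-z|^2,\qquad\omega_i=\frac{\rho_i^{-1}}{\sum_j\rho_j^{-1}},\qquad\rho_*=\min_i\rho_i.$$

We have $\Delta_i\le2\sqrt{\rho_i}$ and $\sqrt{\rho_i}\le\Delta_i+2\varepsilon$. Also $\omega_i\le\rho_*/\rho_i$, so $\omega_i\sqrt{\rho_i}\le\sqrt{\rho_*}$. Therefore

$$\sum_i\omega_i\Delta_i\le2N_1\sqrt{\rho_*}\le C(\delta+\varepsilon). \tag{4.3}$$

Every candidate lies in $I$, and the weights sum to one. So (3.1) gives

$$\Big\|\sum_i\omega_ip_{x_i}-p_x\Big\|_{C^k}\le C\sum_i\omega_i(\Delta_i+\delta)\le C(\delta+\varepsilon). \tag{4.4}$$

*Step 3: the circuit.* Write $\omega_i=a_i/b$, where $a_i=c\prod_{j\ne i}\rho_j$ and $b=\sum_ia_i$, with the constant $c$ chosen so that $b\le1$. Since $b\ge c\varepsilon^{2N_1}$, Lemma A.1 computes $\widetilde\omega_i$ within $\varepsilon$ of $\omega_i$ using $O(\ell)$ gates.

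Let $P_i(t,y)$ be a Chebyshev truncation of $p_{\iota_i(y)}(t)$ on $[T,T+\tau]\times[-1,1]^d$ with $C^k$ error at most $\varepsilon$. It has degree $O(\ell)$ and $O(\ell^{d+1})$ terms, and the absolute sum of its coefficients is $O(1)$. To evaluate it, tabulate the univariate Chebyshev polynomials by their three-term recurrence, form each term with $O(1)$ products, and add along a binary tree. This is a circuit of size $O(\ell^{d+1})$ and depth $O(\ell)$. The $\widetilde G_i$ are evaluated in the same way.

Hence

$$F(z,t)=\sum_i\widetilde\omega_i(z)\,P_i(t,y_i(z))$$

is a circuit of size $O(\ell^{d+1})$ and depth $O(\ell)$, and none of its absolute-value gates depends on $t$. By (4.4), $\|F(z,\cdot)-p_x\|_{C^k}\le C(\delta+\varepsilon)$.

Apply Proposition 4.2 with $A(u,s)=(u\,(s/T)^j)_{j<m_0}$ and $D$ a large multiple of $\ell$. Replacing $\varepsilon$ by a small constant multiple of itself gives (4.1). ∎

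**Remark 4.4 (Roll-out).** Estimate (4.2) holds off the set of true trajectories, so it can be iterated. Let $\tau\le T$ and suppose that the orbit of $x$ stays in $I$. Form $u_{j+1}$ by shifting the window $u_j$ by $\tau$ and appending $\Psi(u_j;\theta)$. Put $e_j=\sup_{[0,T]}|u_j-p_x(j\tau+\cdot)|$. While $e_j\le1$, we have $e_{j+1}\le\varepsilon+Ce_j$, where we may take $C\ge2$. Thus $e_j\le C^j(e_0+\varepsilon)$ as long as the right side is at most one.

The same stability holds in the finitely smooth setting of [5], at a higher cost.

**Theorem 4.5 (Finite smoothness).** *Assume the hypotheses of [5] in place of Assumption 1.1. That is, $h(p,q)=p$; $\phi=(f,g)\in C^k(\mathbb R^n;\mathbb R^n)$ with $k\ge1$; solutions exist for all $t\ge0$; and $I$ is a compact subset of an open set on which some linear function of $(\partial_t^jp_x(0))_{j\le k}$ is a $C^1$ diffeomorphism in $x$. Then (4.1) and (4.2) hold, for some $m_0$, with $\operatorname{bits}(\theta)\le\varepsilon^{-C}$.*

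*Proof.* For $1\le j\le k$, the derivative $\partial_t^jp_x(t)$ is the $(j-1)$th Lie derivative of $f$ evaluated at $\Phi(t,x)$. It is therefore $C^1$ in $(t,x)$, and $x\mapsto p_x$ is $C^1$ into $C^k([0,T+\tau])$.

Any sequence of quotients $(p_x-p_{x'})/|x-x'|$, with $x\ne x'$ in $I$, thus has a subsequence converging either to another such quotient or to a derivative of $x\mapsto p_x$ in a unit direction. By hypothesis, the limit is not identically zero on $[0,T]$. Lemma 3.1 gives

$$|x-x'|\le C|\mathcal Mp_x-\mathcal Mp_{x'}|\qquad(x,x'\in I). \tag{4.5}$$

Extend $\mathcal Mp_x\mapsto x$ coordinatewise to a Lipschitz map $\Xi:\mathbb R^m\to\mathbb R^n$, and put $F_0(z,t)=p_{\Xi(z)}(t)$. For $z\in[-B,B]^m$ and $x\in I$ we then have $\|F_0(z,\cdot)-p_x\|_{C^k}\le C|z-\mathcal Mp_x|$.

The functions $\partial_t^kF_0$ and $\partial_t^jF_0(\cdot,T)$, $j<k$, are Lipschitz. Approximate them by Jackson's theorem and integrate in $t$. This gives a polynomial $F$ of degree $\nu=O(1/\varepsilon)$ with $\|F(z,\cdot)-F_0(z,\cdot)\|_{C^k}\le\varepsilon/2$.

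In variables rescaled to the unit cube, the monomial coefficients of $F$ have absolute sum at most $2^K$, with $K=O(\nu)$. Computing $2^{-K}F$ and doubling $K$ times is a circuit of size $O(\nu^{m+1})$ and depth $O(\nu)$. Apply Proposition 4.2. ∎

### 4.3. Optimality and the Threshold for the Noise Gain

Call $\Psi$ an *$(\varepsilon,\Gamma)$-forecaster* if

$$\|\Psi(u)-p_x\|_{C([T,T+\tau])}\le\varepsilon+\Gamma\|u-p_x\|_{C([0,T])}$$

for all $x\in I$ and all continuous $u$ with $\|u-p_x\|_{C([0,T])}<1$. Let $\mathsf B(\varepsilon,\Gamma)$ be the least number of bits of a transformer with this property. Theorem 4.3 gives $\mathsf B(\varepsilon,C)=O(\ell^{d+2})$.

Put $\tilde t=2t/T-1$, and define $r>1$ by $(r+r^{-1})/2=1+2\tau/T$. For $R>r$, let $\mathfrak A_{d,R}$ be the class of systems satisfying Assumption 1.1 whose outputs $p_x$, $x\in I$, extend to uniformly bounded holomorphic functions on $\{\tilde t\in E_R\}$. Set

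$$\beta_*=\frac{\log r}{\log(R/r)}.$$

**Theorem 4.6 (Sharp threshold).** *Let $d\ge1$ and $R>r$.*

*(i) If $\beta>\beta_*$, every system in $\mathfrak A_{d,R}$ has $\mathsf B(\varepsilon,\varepsilon^{-\beta})=O(\ell^2)$.*

*(ii) There is a system in $\mathfrak A_{d,R}$, with one coordinate observed, such that for every $0<\beta<\beta_*$ and all sufficiently small $\varepsilon$,*

$$\mathsf B(\varepsilon,\varepsilon^{-\beta})\ge c_\beta\,\ell^{d+2},\qquad c_\beta>0.$$

*Part (ii) remains true if transformers are replaced by any fixed assignment of operators to binary strings.*

*Proof of (i).* We use polynomial extrapolation, as in [7]. The Legendre polynomials satisfy $|L_j(\tilde t)|\le1$ on $[0,T]$ and, by Laplace's integral formula, $|L_j(\tilde t)|\le r^j$ on $[T,T+\tau]$. The operator

$$\Lambda_Nu(t)=\sum_{j<N}(2j+1)\,z_jL_j(\tilde t),\qquad z_j=\frac1T\int_0^Tu(s)L_j(\tilde s)\,ds,$$

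reproduces polynomials of degree less than $N$. Its norm from $C([0,T])$ to $C([T,T+\tau])$ is at most $N^2r^N$.

The Chebyshev truncation of $p_x$ below degree $N$ has error $O(R^{-N})$ on $[0,T]$ and $O((r/R)^N)$ on $[T,T+\tau]$. Hence

$$\|\Lambda_Nu-p_x\|_{C([T,T+\tau])}\le CN^2(r/R)^N+N^2r^N\|u-p_x\|_{C([0,T])}.$$

Choose $N=(1+o(1))\ell/\log(R/r)$ so that the first term is at most $\varepsilon/2$. The gain is then $\varepsilon^{-\beta_*-o(1)}$.

Three-term recurrences compute all the bounded quantities $uL_j(\tilde s)$ and $r^{-j}L_j(\tilde t)$ with $O(\ell)$ gates. Take $K=O(\ell)$ with $2^K\ge N^2r^N$. Proposition 4.2, with $S=D=O(\ell)$, realizes $2^{-K}\Lambda_N$ to accuracy $2^{-K-1}\varepsilon$. Multiply the output matrix by $2^K$. ∎

*Proof of (ii).* We choose the system at random and show that any one operator is very unlikely to forecast it stably.

*Step 1: the system.* Let $\xi_{j\alpha}$, for $j\ge0$ and $\alpha\in\mathbb Z_{\ge0}^d$, be independent and uniform on $[-1,1]$. Put

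$$H(t,y)=\sum_{j,\alpha}\xi_{j\alpha}\,(j+1)^{-2}R^{-j}e^{-|\alpha|}\,\mathsf T_j(\tilde t)\,\mathsf T_\alpha(y).$$

This function is holomorphic and bounded for $\tilde t\in E_R$ and $y\in E_2^d$. Consider

$$\dot p=\partial_sH(s,y),\quad\dot s=1,\quad\dot y=0,\qquad I=\{(H(0,y),0,y):y\in[-1,1]^d\}.$$

The observed trajectories are the functions $H(\cdot,y)$, so the system belongs to $\mathfrak A_{d,R}$.

*Step 2: a forecaster determines many coefficients.* Fix $0<\beta<\beta_*$. Since $1+\beta_*=\log R/\log(R/r)$, there is $r_1\in(1,r)$ with

$$\kappa:=1-(1+\beta)\frac{\log(R/r_1)}{\log R}>0.$$

For a small constant $\gamma>0$, set

$$N=\Big\lceil\frac{(1+\beta)\ell}{\log R}\Big\rceil,\qquad K=\lfloor\gamma\ell\rfloor,\qquad\mathcal J=\{(j,\alpha):N\le j<N+K,\ |\alpha|\le\gamma\ell\}.$$

Then $|\mathcal J|\ge c\ell^{d+1}$.

Suppose that $\xi$ and $\xi'$ agree outside $\mathcal J$, and that one operator $\Psi$ is an $(\varepsilon,\varepsilon^{-\beta})$-forecaster for both systems. For each $y$, the functions $H(\cdot,y)$ and $H'(\cdot,y)$ have the same truncation $u$ to indices $j<N$. On $[0,T]$, this $u$ is within $CR^{-N}\le C\varepsilon^{1+\beta}$ of both. Comparing both with $\Psi(u)$ gives

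$$|H-H'|\le C\varepsilon\quad\text{on }[T,T+\tau]\times[-1,1]^d.$$

Take the coefficient of $\mathsf T_\alpha(y)$, where $|\alpha|\le\gamma\ell$. For $t\in[T,T+\tau]$ we obtain

$$\Big|\sum_{i<K}a_i\mathsf T_{N+i}(\tilde t)\Big|\le C\varepsilon e^{\gamma\ell},\qquad a_i=\frac{\xi_{N+i,\alpha}-\xi'_{N+i,\alpha}}{(N+i+1)^2R^{N+i}}. \tag{4.6}$$

Write $\tilde t=(\zeta+\zeta^{-1})/2$ with $\zeta\in[r_1,r]$, so that $2\mathsf T_j(\tilde t)=\zeta^j+\zeta^{-j}$. Chebyshev expansion on $[r_1,r]$ shows that

$$\max_i|a_i|\le C_1^K\max_{\zeta\in[r_1,r]}\Big|\sum_{i<K}a_i\zeta^i\Big|,$$

where $C_1$ depends only on $r_1$ and $r$. The maximum of the left side of (4.6) is therefore at least

$$\tfrac12\big(r_1^NC_1^{-K}-K\big)\max_i|a_i|\ge\tfrac14r_1^NC_1^{-K}\max_i|a_i|,$$

if $\gamma$ is small and $\ell$ is large. Since $\varepsilon(R/r_1)^N\le C\varepsilon^\kappa$, it follows, after decreasing $\gamma$, that

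$$|\xi_{j\alpha}-\xi'_{j\alpha}|\le C\ell^2\varepsilon^\kappa(eRC_1)^{\gamma\ell}\le\varepsilon^{\kappa/2}\qquad((j,\alpha)\in\mathcal J).$$

*Step 3: counting.* For fixed $\Psi$, the set of $\xi$ for which $\Psi$ is an $(\varepsilon,\varepsilon^{-\beta})$-forecaster is closed, hence measurable. Condition on the coordinates outside $\mathcal J$. By Step 2, the remaining coordinates are confined to a cube of side $\varepsilon^{\kappa/2}$. So this set has probability at most

$$\varepsilon^{\kappa|\mathcal J|/2}\le\exp(-c_1\ell^{d+2}).$$

There are at most $2^{b+1}$ strings of length at most $b=c_1\ell^{d+2}/2$. The probability that one of them describes such a forecaster is therefore summable over integers $\ell$. By the Borel–Cantelli lemma, almost surely the lower bound holds for every rational $\beta\in(0,\beta_*)$ and all large integers $\ell$.

Finally, let $\beta'\in(\beta,\beta_*)$ be rational and put $\varepsilon'=e^{-\lfloor\ell\rfloor}$. For small $\varepsilon$, an $(\varepsilon,\varepsilon^{-\beta})$-forecaster is also an $(\varepsilon',(\varepsilon')^{-\beta'})$-forecaster. This gives the bound for all $\beta$ and all small $\varepsilon$. No property of transformers was used. ∎

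The proof of (ii) is unchanged if the entire state $(p,s,y)$ is observed. Thus, in the worst case, unobservable systems cost no more than fully observed ones, up to a constant factor.

## 5. Extensions to the Smoothing Problem

The smoothing map exists exactly when $x\mapsto p_x|_{[0,T]}$ is injective on $I$. No further hypothesis is needed to approximate it.

**Theorem 5.1 (Stable approximation for smoothing).** *In the setting of Theorem 4.3, suppose that $x\mapsto p_x|_{[0,T]}$ is injective on $I$. There are $\gamma\in(0,1]$ and $C$ such that, for every small $\varepsilon$, a transformer with output interval $[0,T]$ and the size bounds of Theorem 4.3 satisfies*

$$\|\Psi_\mu(u;\theta)-\Phi(\cdot,x)\|_{C^k([0,T])}\le\varepsilon+C|\mathcal M_\mu u-\mathcal Mp_x|^\gamma$$

*for the same $x$, $\mu$ and $u$. If (4.5) holds, one may take $\gamma=1$.*

*Proof.* The function

$$s\mapsto\max\{|x-x'|:x,x'\in I,\ |\mathcal Mp_x-\mathcal Mp_{x'}|\le s\}$$

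is bounded and subanalytic. It tends to zero with $s$, by (3.1), injectivity and compactness. By (S2) it is at most $Cs^\gamma$ for some $\gamma\in(0,1]$. This is the Łojasiewicz principle used in [6].

The map $x\mapsto\Phi(\cdot,x)$ is Lipschitz from $I$ to $C^k$. With the candidates and weights of Theorem 4.3, concavity and (4.3) give

$$\Big\|\sum_i\omega_i\Phi(\cdot,x_i)-\Phi(\cdot,x)\Big\|_{C^k}\le C\sum_i\omega_i(\Delta_i+\delta)^\gamma\le C(\delta^\gamma+\varepsilon^\gamma).$$

Repeat Step 3 of that proof with $\Phi(t,\iota_i(y))$ in place of $p_{\iota_i(y)}(t)$. Then replace $\varepsilon$ by $c\varepsilon^{1/\gamma}$, which changes $\ell$ by a bounded factor. ∎

## 6. Data-Driven Approximation of the Forecasting Map

Stability controls the effect of input noise, and size controls the statistical error. Together they give a learning rate.

**Data Assumption 6.1.** We observe $J\ge2$ independent copies $(u^{(j)},s^{(j)},v^{(j)})$ of a triple generated by

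$$u(t_i)=p_x(t_i)+\xi_i\quad(t_i=iT/N,\ 1\le i\le N),\qquad v=p_x(s)+\zeta.$$

The hidden state $x$ has an arbitrary law on $I$, and $s$ is uniform on $[T,T+\tau]$. The noises $\xi_i$ and $\zeta$ have mean zero and norm at most one. The variables $x,s,\xi_1,\dots,\xi_N,\zeta$ are independent.

Let $\mu_N$ be uniform on $\{t_1,\dots,t_N\}$. Let $\overline\Psi_\theta$ be $\Psi_{\mu_N}(\cdot\,;\theta)$ with its values projected onto the ball of radius $B$. Define the risk $\mathcal R(\theta)=\mathbb E|\overline\Psi_\theta(u)(s)-p_x(s)|^2$, and let $\hat\theta$ minimize

$$\frac1J\sum_{j=1}^J\big|\overline\Psi_\theta(u^{(j)})(s^{(j)})-v^{(j)}\big|^2+\frac{32B^2}J\operatorname{bits}(\theta)$$

over all transformers. A minimizer exists because only finitely many $\theta$ have a given length; ties are broken in a fixed order. The estimator uses $B$, but not $\phi$, $h$, $n$ or $d$.

**Theorem 6.2 (Learning rate).** *Under Assumption 1.1 and Data Assumption 6.1,*

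$$\mathbb E\,\mathcal R(\hat\theta)\le C\Big(\frac1N+\frac{(\log J)^{d+2}}J\Big),$$

*where $C$ does not depend on $N$, $J$, or the laws of $x$ and the noise.*

*Proof.* Fix $\theta$. Put $w=\overline\Psi_\theta(u)(s)-p_x(s)$ and $Z=|w-\zeta|^2-|\zeta|^2$. Then

$$|Z|\le4B|w|\le8B^2,\qquad\mathbb EZ=\mathcal R(\theta),\qquad\mathbb EZ^2\le16B^2\mathcal R(\theta).$$

Let $\lambda=1/(32B^2)$. The inequality $e^{-a}\le1-a+a^2$, valid for $|a|\le1$, gives $\mathbb Ee^{-\lambda Z}\le e^{-\lambda\mathcal R(\theta)/2}$. If $\overline Z(\theta)$ denotes the sample mean, Kraft's inequality then yields

$$\mathbb E\sum_\theta\exp\Big(\lambda J\big(\tfrac12\mathcal R(\theta)-\overline Z(\theta)\big)-\operatorname{bits}(\theta)\Big)\le1.$$

Keep only the term $\hat\theta$ and apply Jensen's inequality. By the definition of $\hat\theta$, for every fixed $\theta$,

$$\tfrac12\mathbb E\mathcal R(\hat\theta)\le\mathbb E\Big[\overline Z(\hat\theta)+\frac{\operatorname{bits}(\hat\theta)}{\lambda J}\Big]\le\mathcal R(\theta)+\frac{\operatorname{bits}(\theta)}{\lambda J}.$$

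Since $\mathcal R\le4B^2$, we may assume $J$ large. Take $\theta$ from Theorem 4.3 with $\varepsilon=1/J$. Given $x$, the vector $\mathcal M_{\mu_N}u-\mathcal Mp_x$ has mean $O(1/N)$, which is a Riemann-sum error, and variance $O(1/N)$. So (4.1) gives $\mathcal R(\theta)\le2J^{-2}+C/N$, while $\operatorname{bits}(\theta)=O(\log^{d+2}J)$. ∎

The term $1/N$ cannot be improved in general even when the equations are known, since for $\dot p=0$ the task is to estimate a location parameter. Of order $N\log^{d+2}N$ training trajectories suffice to reach this rate without knowing the equations.

## 7. Conclusions and Future Directions

For analytic systems, accuracy on exact data says little about whether the dynamics has been learned: on $\mathfrak A_{d,R}$ it is achieved by a small operator that ignores them. Reducing the exponent of the noise gain below $\beta_*$ can require order $\ell^{d+2}$ bits. That many bits always suffice for a bounded gain, with no observability hypothesis. Several questions remain.

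1. The constants obtained from subanalytic geometry are not effective. Explicit values for the Lorenz systems would be useful.
2. The bounds match in terms of $d=\dim I$, and the extremal system has state dimension $d+2$. We do not determine the optimal exponent when $I$ has nonempty interior.
3. Theorem 6.2 concerns a global minimizer. We do not show that it can be computed efficiently, or that the logarithmic factor is optimal.
4. The argument is finite-dimensional, and does not cover attractors of partial differential equations.

## Appendix A. Proof of the Stable Inversion Proposition

The first two lemmas give circuits for the operations in (S3). The third evaluates an arbitrary bounded subanalytic function. The fourth reduces inversion near $X\subset\mathbb R^m$ to functions of at most $d$ variables.

**Lemma A.1 (Quotients and roots).** *Fix an integer $\nu\ge2$. For small $\eta$ there are circuits of size and depth $O(\log(1/\eta))$, without absolute-value gates, as follows:*

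*(i) a circuit on $\{|a|\le b\le1\}$ that is within $\eta$ of $a/b$ whenever $b\ge\eta$;*

*(ii) a circuit on $[0,1]$ that is within $\eta$ of $a^{1/\nu}$.*

*Proof.* (i) Iterate $(a,b)\mapsto(a(2-b),b(2-b))$, which preserves the domain. After $j$ steps, $1-b_j=(1-b)^{2^j}$ and, for $b>0$, $a_j=(a/b)b_j$. If $b\ge\eta$, the error is at most $\exp(-2^j\eta)$.

(ii) Start from $y_0=a$ and $b_0=a^{\nu-1}$. Iterate $(y,b)\mapsto(yg,bg^\nu)$, where $g=1+(1-b)/\nu$. For $b\in[0,1]$,

$$b(2-b)\le bg^\nu\le be^{1-b}\le1,$$

and the relation $y^\nu=ab$ is preserved. All values therefore stay bounded, and

$$0\le a^{1/\nu}-y_j\le a^{1/\nu}(1-a^{\nu-1})^{2^j}.$$

If $a\le\eta^\nu$ this is always at most $\eta$. Otherwise $O(\log(1/\eta))$ steps suffice. ∎

A term may contain analytic functions of many more than $d$ arguments. However, those arguments range over a set of dimension at most $d$, and only this dimension enters the exponent.

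**Lemma A.2 (Sparse approximation).** *Let $f$ be analytic on $[-1,1]^{n'}$, and let $Y\subset[-1,1]^{n'}$ be subanalytic with $\dim Y\le d$. Put $\lambda=\log(1/\eta)$. There is a circuit on $[-1,1]^{n'}$, of size $O(\lambda^d)$ and depth $O(\lambda)$, whose output is $O(\lambda^2)$-Lipschitz and is within $\eta$ of $f$ on $Y$.*

*Proof.* Write $f=\sum c_\alpha\mathsf T_\alpha$ and put $M=1+\sum|c_\alpha|$. Truncate at degree $n_1=O(\lambda)$, with error at most $\eta/2$. All sums below run over $|\alpha|\le n_1$.

By (S4), $\overline Y$ is a finite union of analytic images $\iota_j([-1,1]^d)$. On a fixed product of ellipses, the functions $\mathsf T_\alpha\circ\iota_j$ are holomorphic and bounded by $C^{n_1}$. By Bernstein's estimate, there are polynomials $q_{\alpha j}$ in $d$ variables, of degree $O(\lambda)$, with

$$|\mathsf T_\alpha\circ\iota_j-q_{\alpha j}|\le\eta/(4M)\quad\text{on }[-1,1]^d.$$

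The tuples $q_\alpha=(q_{\alpha j})_j$ lie in a vector space of dimension $O(\lambda^d)$. The vector $M^{-1}\sum c_\alpha q_\alpha$ lies in the convex hull of the $\pm q_\alpha$. By Carathéodory's theorem,

$$\sum c_\alpha q_\alpha=\sum c'_\alpha q_\alpha,\qquad\sum|c'_\alpha|\le M,$$

with only $O(\lambda^d)$ of the $c'_\alpha$ nonzero. Consequently $|\sum(c_\alpha-c'_\alpha)\mathsf T_\alpha|\le\eta/2$ on $Y$.

Evaluate $\sum c'_\alpha\mathsf T_\alpha$ by the Chebyshev recurrence, products and a binary tree of additions. Markov's estimate gives the Lipschitz bound. ∎

**Lemma A.3 (Evaluation at a nearby point).** *Let $1\le e\le d$, let $\xi:\mathbb R^e\to[-1,1]^d$ be subanalytic, and let $W\subset\mathbb R^e$ be a compact cube. There are $O(1)$ circuits $\xi_i:W\to[-1,1]^d$, of size $O(\ell^d)$ and depth $O(\ell)$, with the following property. For every $w\in W$ there are $i$ and $w'$ such that*

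$$|w'-w|\le\varepsilon,\qquad|\xi_i(w)-\xi(w')|\le\varepsilon.$$

*Proof. Step 1: bounded programs.* Let $W'$ be a bounded open cube containing the closed unit neighbourhood of $W$. A *program* on $U\subset W'$ is a finite list of functions $U\to[-1,1]$. It begins with rescaled coordinates, and each later entry is obtained from earlier ones by one of the following operations:

(a) applying a function analytic on a cube $[-1,1]^{n'}$;

(b) forming $a/b$, where $b>0$ and $|a|\le b$ on $U$;

(c) forming $a^{1/\nu}$, where $a\ge0$ on $U$.

We claim that every term is, on finitely many subanalytic pieces of $W'$, a ratio $a/b$ of program entries with $b>0$. This is clear for coordinates and constants, and we argue by induction on the term.

- Sums and products are $\frac{(ab'+a'b)/2}{bb'/2}$ and $\frac{aa'}{bb'}$.
- After splitting by the sign of $a$, a reciprocal is $ab/a^2$ or $0$, and a root is $a^{1/\nu}/b^{1/\nu}$ or $0$.
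- For a restricted analytic function $f$, split according to whether all its arguments lie in $[-1,1]$. If they do, they are entries by (b), and $f=(f/C)/(1/C)$. Otherwise the value is $0$.

This proves the claim. Since the components of $\xi$ are bounded by one, (S3) and a last use of (b) show that they are piecewise entries of a program.

By (S1), we may take the pieces to be cells on which all entries are continuous. Let $Z$ be the union of $\partial W'$ and the closures of the cells that are not open. Then $Z$ is compact, has dimension less than $e$, and contains the boundary of every open cell.

*Step 2: avoiding small denominators.* For $N$ large, a subanalytic set $Z\subset\mathbb R^e$ of dimension less than $e$ contains no product of $e$ sets of $N$ points each. For $e=1$ this holds because $Z$ is finite. For $e>1$, the finite fibres of $Z$ over $\mathbb R^{e-1}$ have bounded cardinality. The projection of such a product would thus lie in the set of points with infinite fibre. That set has dimension less than $e-1$, and induction applies.

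Fix an $N\times\dots\times N$ grid $\mathcal G$ in the unit ball. By the preceding paragraph and compactness,

$$\psi(\varepsilon):=\min_{w\in W}\max_{s\in\mathcal G}\operatorname{dist}(w+\varepsilon s,Z)>0.$$

For each open cell $U$, the set $U_\varepsilon=\{w\in U:\operatorname{dist}(w,Z)\ge\psi(\varepsilon)\}$ is compact. Every $w\in W$ has a shift $w+\varepsilon s$ in some $U_\varepsilon$.

Consider the minimum of $1$ and of all denominators in operations (b), over all the sets $U_\varepsilon$. It is a positive subanalytic function of $\varepsilon$. By (S2), it is at least $\varepsilon^K$ for some fixed $K$ and all small $\varepsilon$.

*Step 3: the circuits.* For each open cell $U$ and each $s\in\mathcal G$, run the program of $U$ at $w'=w+\varepsilon s$. Replace each operation by a circuit of accuracy $\eta=\varepsilon^{K'}$, where $K'>K$, as follows.

- For (a), use Lemma A.2, with $Y$ the image of $U$ under the tuple of arguments. Then $\dim Y\le d$.
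- For (b), clip $b$ to $[0,1]$, clip $a$ to $[-b,b]$, and use Lemma A.1(i).
- For (c), clip $a$ to $[0,1]$ and use Lemma A.1(ii).

Clip every result to $[-1,1]$. All gates are then bounded for every $w\in W$, whether or not $w'\in U$. Only $O(1)$ absolute values are used.

Now suppose $w'\in U_\varepsilon$. If the arguments of an operation have error at most $\Delta\le\varepsilon^K/2$, its result has error at most

$$\eta+C\log^2(1/\eta)\,\Delta,\qquad\eta+C\varepsilon^{-K}\Delta,\qquad\eta+\Delta^{1/\nu}$$

in cases (a), (b) and (c) respectively. The program has fixed length. A sufficiently large fixed $K'$ therefore keeps all errors below $\varepsilon^K/2$ and makes the final error at most $\varepsilon$. Since $\log(1/\eta)=O(\ell)$, the size and depth are as stated. ∎

**Lemma A.4 (Reduction of dimension).** *Let $X\subset\mathbb R^m$ be nonempty, compact and subanalytic. There are $C$ and finitely many pairs $(\pi,g)$, where $\pi:\mathbb R^m\to\mathbb R^e$ is a coordinate projection with $0\le e\le\dim X$ and $g:\mathbb R^e\to X$ is subanalytic, with the following property. Whenever $\delta>0$ and $\operatorname{dist}(z,X)\le\delta$, some pair satisfies*

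$$|g(w)-z|\le C\delta\quad\text{for all }w\text{ with }|w-\pi z|\le\delta.$$

*Proof.* We use induction on $e=\dim X$. If $e=0$, take constant maps.

Let $e\ge1$. By compactness of the Grassmannian, each $e$-plane in $\mathbb R^m$ projects isomorphically onto some coordinate $e$-plane, with inverse of norm at most $C_1=C_1(m)$. Split the $e$-dimensional $C^1$ cells of $X$ according to which projection $\pi$ has this property for the tangent plane. Decompose each part into $C^1$ cells, with the coordinates of $\pi$ ordered first.

Each resulting cell $\Sigma$ of dimension $e$ is open in the original cell, so it has the same tangent planes. Hence $\Sigma=g(U)$, where $U\subset\mathbb R^e$ is open, $\pi\circ g=\mathrm{id}$ and $\|Dg\|\le C_1$. Extend $g$ outside $U$ by a constant in $X$.

Let $X'$ be the closure of the union of all lower-dimensional cells and all sets $\overline\Sigma\setminus\Sigma$. Then $X'\subset X$ and $\dim X'<e$. Take the pairs just constructed, together with the pairs for $X'$ if it is nonempty.

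Choose $a\in X$ with $|z-a|\le\delta$. If $a\in X'$, the induction hypothesis applies. Otherwise $a\in\Sigma=g(U)$ for some cell. If the closed ball of radius $2\delta$ about $\pi a$ lies in $U$, then

$$|g(w)-z|\le(2C_1+1)\delta\quad\text{whenever }|w-\pi z|\le\delta.$$

If not, follow the segment from $\pi a$ to a nearest point of $\partial U$. Along it $g$ is $C_1$-Lipschitz, so it converges to a point of $\overline\Sigma\setminus\Sigma$ within $2C_1\delta$ of $a$. Thus $\operatorname{dist}(z,X')\le(2C_1+1)\delta$, and the induction hypothesis applies with this larger radius. ∎

*Proof of Proposition 4.1.* The set $X$ is compact and subanalytic, with $\dim X\le d$. Let $\varsigma:X\to[-1,1]^d$ be a subanalytic right inverse of $G$. For each pair $(\pi,g)$ from Lemma A.4, apply Lemma A.3 to $\xi=\varsigma\circ g$ on $W=\pi\mathcal Z$. When $e=0$, use a constant circuit. Take all the circuits $z\mapsto\xi_i(\pi z)$.

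Given $z$, put $\delta=\operatorname{dist}(z,X)+\varepsilon$. Choose the pair supplied by Lemma A.4, and then the $i$ and $w'$ supplied by Lemma A.3 for $w=\pi z$. Since $G$ is Lipschitz, $G\circ\xi=g$ and $|w'-\pi z|\le\delta$,

$$|G(\xi_i(\pi z))-z|\le C|\xi_i(\pi z)-\xi(w')|+|g(w')-z|\le C\delta.\qquad∎$$

## Appendix B. Architectural Details

### B.1. The Transformer Neural Operator

For vector-valued functions $a$ and $b$, attention is

$$\mathsf C(b,a)(t)=\frac{\int e^{\langle Qb(t),Ka(s)\rangle}\,Va(s)\,d\mu(s)}{\int e^{\langle Qb(t),Ka(s)\rangle}\,d\mu(s)}.$$

A feedforward step acts pointwise by $a\mapsto a+W\sigma(W'a+c')+c$, where $\sigma$ is the activation.

The encoder starts from a linear function $a(s)$ of $(u(s),s)$. Each of its layers applies $a\mapsto a+\mathsf C(a,a)$ and then a feedforward step. The decoder starts from a linear function $b(t)$ of the output time. Each of its layers applies $b\mapsto b+\mathsf C(b,a)$, with $a$ the encoder output, and then a feedforward step. The output is a linear function of $b(t)$. Every layer has its own parameters.

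This is the architecture implemented in [5, Appendix C], with the decoder's self-attention set to zero and two changes. Layer normalization is omitted, as it is in the approximation theory of [5], and the decoder may have several layers.

### B.2. Proof of Proposition 4.2

*Step 1: propagation of errors.* Each gate has at most four arguments, and has a bounded Lipschitz constant within distance one of the range of those arguments. Suppose that every gate is evaluated with an additional error at most $\eta$. By induction on the depth, all values change by at most $C^D\eta$, provided this is at most one. Averaging against $\mu$ does not increase errors, so the same bound holds for $A$, the average and $F$ in succession.

*Step 2: absolute values.* Let $B_0$ exceed all gate values by one. Write $|a|=B_0\sqrt{(a/B_0)^2}$ and use Lemma A.1(ii) with accuracy $e^{-K_1D}$. There are $O(1)$ such gates. The new circuits therefore have bounded values, size $O(S)$ and depth $O(D)$, and all their gates are products of two affine forms.

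*Step 3: products.* Choose a dyadic $s_0$ with $\sigma''(s_0)\ne0$. Let $\gamma$ be a power of two comparable to $e^{-K_2D}$. Let $\kappa_0$ and $\kappa_1$ be the multiples of $\gamma^3$ nearest to $\sigma(s_0)$ and $1/\sigma''(s_0)$. Define

$$\operatorname{sq}(a)=\kappa_1\gamma^{-2}\big(\sigma(s_0+\gamma a)+\sigma(s_0-\gamma a)-2\kappa_0\big).$$

By Taylor's formula, $\operatorname{sq}(a)=a^2+O(\gamma)$ on bounded intervals, and its derivatives of orders $1,\dots,k+1$ are bounded there uniformly in $\gamma$.

Round the coefficients of the affine forms to multiples of $\gamma$. Since $ab=((a+b)^2-(a-b)^2)/4$, four neurons evaluate each gate with error $O(\gamma)$. They use $O(1)$ parameters of $O(D)$ bits each.

*Step 4: layout.* Give each gate its own channel, initially zero, and write its value in the feedforward step corresponding to its depth. The residual connections retain this value without further parameters. Put $A$ in the encoder and $F$ in the decoder.

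In the first decoder layer take $Q=K=0$, and let $V$ copy the outputs of $A$ into the input channels of $F$. Attention then computes their $\mu$-averages exactly. Set all other attention matrices to zero. There are $O(S)$ nonzero parameters, and each position takes $O(\log S)=O(D)$ bits. Hence $\operatorname{bits}(\theta)=O(SD)$.

*Step 5: derivatives.* Let $w(t)$ be the difference between the network output and the exact output. For any fixed $K_0$, choosing first $K_1$ and then $K_2$ large gives $\|w\|_\infty\le e^{-K_0D}$, by Step 1.

In both computations, every chain of gates depending on $t$ has length at most $D$, because the gates inserted in Step 2 do not depend on $t$. Each such gate has bounded derivatives through order $k+1$. If its arguments have $j$th derivatives in $t$ bounded by $M^j$ for $1\le j\le k+1$, the chain rule bounds its own by $(CM)^j$. Thus $\|w\|_{C^{k+1}}\le C^D$, with $C$ independent of $K_0$. The interpolation inequality

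$$\|w\|_{C^k}\le C\|w\|_\infty^{1/(k+1)}\|w\|_{C^{k+1}}^{k/(k+1)}$$

now gives $\|w\|_{C^k}\le e^{-D}$ for $K_0$ large. ∎
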